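# A Short Proof that the Tidén–Arnborg Algorithm Takes Exponentially Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narendran, Marshall and Mahapatra found systems $\sigma(n)$ of $3n+5$ equations on which the Tidén–Arnborg algorithm for unification modulo one-sided distributivity makes $2^{n+3}-n-4$ sum transformations. We give a short, self-contained proof that reads this number off one explicit unifier. It applies to every order in which the transformations can be made on $\sigma(n)$.

## 1 Introduction

Unification modulo the one-sided distributivity axiom
$$x\times(y+z)=(x\times y)+(x\times z)$$
arises in the analysis of protocols that use homomorphic operators. Tidén and Arnborg [4] gave an algorithm for it and claimed a polynomial time bound. Narendran, Marshall and Mahapatra [3] refuted the bound by counting the steps taken on a family of systems $\sigma(n)$. Later, Marshall, Meadows and Narendran [2] showed that a different algorithm decides unifiability in polynomial time. For the exponential count they refer to [3], which contains the only earlier proof we know.

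That proof simulates the algorithm level by level. In six lemmas it indexes the exponentially many new variables by binary strings, describes the equations between them by a reversed lexicographic order, and shows that they form a path through each level.

Here we do not simulate the algorithm, and we never need to know which variables it creates. An explicit unifier gives each sum equation a weight, and each step lowers one weight by exactly one. A one-line induction in the *final* system shows that all the weights reach zero. The number of steps is therefore the total initial weight.

The family and the count are due to [3], as is the picture of sums travelling along product edges. Viewing multiplication by a fixed variable as a homomorphism, and following product edges to a sink, are ideas used in the decision procedure of [2, Section 5]. Carrying a fixed solution through a derivation is a standard device in completeness proofs for unification procedures (see [1]). Our proof uses no result from these works.

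### 1.1 The Tidén–Arnborg Algorithm

We use the formulation in [3]. A *system* is a finite set of equations, each of which is a variable equation $U=^?V$, a *sum* $U=^?X+Y$, or a *product* $U=^?V\times W$. All letters denote variables. There are four rules.

- **(a)** Given $U=^?V$, replace $U$ by $V$ in the other equations, if it occurs there.
- **(b)** Given two products $U=^?V\times W$ and $U=^?X\times Y$, replace the second by $V=^?X$ and $W=^?Y$.
- **(c)** Given two sums $U=^?V+W$ and $U=^?X+Y$, replace the second by $V=^?X$ and $W=^?Y$.
- **(d)** Given $U=^?V\times W$ and $U=^?X+Y$, keep the product and replace the sum by
$$W=^?W_1+W_2,\qquad X=^?V\times W_1,\qquad Y=^?V\times W_2,$$
where $W_1$ and $W_2$ are fresh.

As usual, trivial equations $U=^?U$ are dropped, and an equation $U=^?V$ is put aside for back substitution once $U$ has been eliminated. Exhaustive use of (a)–(c) thus only identifies variables and merges the equations that become identical.

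A system is *simple* if none of (a)–(c) applies. A *sum transformation* of a simple system is one use of (d) followed by exhaustive use of (a)–(c).

Two graphs serve to detect failure.

**Definition 1.1.** The *dependency graph* has the variables as vertices. A sum $U=^?X+Y$ gives *sum edges* from $U$ to $X$ and to $Y$. A product $U=^?V\times W$ gives an $l_\times$-edge from $U$ to $V$ and an $r_\times$-edge from $U$ to $W$. The *sum propagation graph* is obtained by deleting the $l_\times$-edges and contracting the $r_\times$-edges.

Given a simple system, the algorithm makes sum transformations as long as it can, and stops with failure if it finds a directed cycle in either graph. When no transformation applies, each variable is the left-hand side of at most one equation, and the output is computed by back substitution. A *run* is an execution with any choices of where to apply the rules.

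## 2 Counterexamples

**Definition 2.1** ([3]). For $n\ge0$, the simple system $\sigma(n)$ consists of the sums
$$
\begin{aligned}
A_k:&\quad a_k=^?a_{k+1}+c_k &&(1\le k\le n+2),\\
B_k:&\quad b_k=^?d_k+b_{k+1} &&(1\le k\le n+1),
\end{aligned}
$$
and the products
$$a_1=^?T\times b_1,\qquad\quad d_k=^?T\times c_k\quad(1\le k\le n+1).$$

We have only renamed the variables. In [3], $a_k,b_k,c_k,d_k$ are called $x_{1^{k-1}},\,y_{2^{k-1}},\,x_{1^{k-1}2},\,y_{2^{k-1}1}$.

We solve $\sigma(n)$ in trees. A *tree* is either a nonnegative integer (a leaf) or an ordered pair $\langle t,t'\rangle$ of trees. Write $T^jt$ for the tree $t$ with $j$ added to every leaf. A *solution* assigns trees to the variables other than $T$ so that the equations hold when $t+t'$ is read as $\langle t,t'\rangle$ and $T\times t$ as $T^1t$.

Every solution gives a unifier. Replace pairing by $+$, and the leaf $j$ by the term $T\times(\cdots\times(T\times z))$ with $j$ factors $T$, where $z$ is a variable. Modulo distributivity, multiplying the term for $t$ by $T$ gives the term for $T^1t$.

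Put $t_{n+3}=0$ and $t_k=\langle T^{2^k}t_{k+1},\,t_{k+1}\rangle$ for $k=n+2,\dots,1$, and assign
$$a_k\mapsto T^{2^k-1}t_k,\qquad b_k\mapsto t_k,\qquad c_k\mapsto T^{2^k-1}t_{k+1},\qquad d_k\mapsto T^{2^k}t_{k+1}.\tag{1}$$
The products clearly hold. The sum $B_k$ is the definition of $t_k$, and $A_k$ is that definition with $T^{2^k-1}$ applied to both sides. So (1) is a solution, and $\sigma(n)$ is unifiable.

**Definition 2.2.** The *weight* $w(U)$ of a variable in a solution is the number at the rightmost leaf of its tree.

In any solution extending (1),
$$w(a_k)=2^k-1,\qquad w(b_k)=0,\qquad w(U)=w(W)+1\ \text{ for each product }U=^?T\times W.\tag{2}$$

## 3 Proof

Fix any run on $\sigma(n)$. The rules preserve the property that $T$ is the left factor of every product and occurs nowhere else.

**Lemma 3.1.** *The solution (1) extends to the fresh variables so that every equation of the run holds. In particular, variables that are identified have the same tree. The run does not fail.*

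*Proof.* Rule (a) replaces a variable by one with the same tree. Rules (b) and (c) produce true equations because $T^1$ and pairing are injective. In rule (d), the tree of $W$ has the same shape as that of $U$, so it is a pair. Assigning its two components to $W_1$ and $W_2$ makes the three new equations true.

The number of leaves is constant along $r_\times$-edges and decreases strictly along sum edges. Hence the sum propagation graph has no cycle. All $l_\times$-edges end at $T$, which has no outgoing edge, so a cycle in the dependency graph would consist of $r_\times$-edges only. But the weight decreases strictly along these. ∎

Place a *token* on each of the sums $A_k$ and $B_k$, and name it after that sum. When rule (d) replaces $U=^?X+Y$ by $W=^?W_1+W_2$, all tokens on the old sum *move* to the new one. When variables are identified, tokens stay on their sums, and sums that merge pool their tokens. Thus every sum always carries a token, and tokens that meet stay together.

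The weight of a token is the weight of the left-hand side of its sum. By (2), **each move lowers the weight of the token by exactly one**, and by Lemma 3.1 nothing else changes it. Weights are nonnegative, so the run halts. Call its final system $\Sigma$.

From now on, regard variables that are identified at any time in the run as the same variable. Rule (d) deletes no product, so every product of the run belongs to $\Sigma$. Each variable is the left-hand side of at most one equation of $\Sigma$, and there are no cycles. Following the $r_\times$-edges of $\Sigma$ from a variable $U$ therefore leads to a unique variable with no outgoing $r_\times$-edge. We call it the *sink* $s(U)$. Thus
$$s(U)=s(W)\quad\text{for every product }U=^?T\times W\text{ of the run}.\tag{3}$$

**Lemma 3.2.** *A token that starts on $U=^?X+Y$ finishes on a sum $s(U)=^?X'+Y'$ with $s(X')=s(X)$ and $s(Y')=s(Y)$.*

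*Proof.* After rule (d), each of the three variables of the old sum is joined by a product to the corresponding variable of the new sum. By (3), a move changes none of the three sinks. The left-hand side of a sum in $\Sigma$ is not the left-hand side of a product, so it is its own sink. ∎

**Theorem 3.3.** *For every $n\ge0$, every run of the Tidén–Arnborg algorithm on the unifiable system $\sigma(n)$ ends successfully after exactly $2^{n+3}-n-4$ sum transformations. In particular, the algorithm does not run in polynomial time.*

*Proof.* We have seen that the run halts without failure. By (2), a variable of weight zero is not the left-hand side of any product, so $s(b_k)=b_k$.

We claim that $s(a_k)=s(b_k)$ for $1\le k\le n+2$. For $k=1$ this follows from (3). Suppose it holds for some $k\le n+1$. By Lemma 3.2, the tokens $A_k$ and $B_k$ finish on sums of $\Sigma$ with the same left-hand side, hence on the same sum $b_k=^?X'+Y'$. Then
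$$s(a_{k+1})=s(X')=s(d_k)=s(c_k)=s(Y')=s(b_{k+1}),$$
where the middle equality comes from (3) and the others from Lemma 3.2. This proves the claim.

So the token $A_k$ starts with weight $2^k-1$ and finishes at $b_k$, with weight zero. It moves exactly $2^k-1$ times. The tokens $B_k$ start with weight zero and never move. The variables $b_k$ have different trees, so the tokens $A_k$ finish on different sums and can never have met. Each sum transformation therefore moves exactly one token, and the number of transformations is
$$\sum_{k=1}^{n+2}(2^k-1)=2^{n+3}-n-4.\qquad∎$$

With $h=n+2$ the count reads $2^{h+1}-h-2$, which is the form it has in [3, Theorem 3.7].

## 4 An Illustrated Example

For $\sigma(0)$, the solution (1) is
$$a_1\mapsto\langle\langle7,3\rangle,\langle5,1\rangle\rangle,\qquad b_1\mapsto\langle\langle6,2\rangle,\langle4,0\rangle\rangle,$$
$$a_2\mapsto\langle7,3\rangle,\quad d_1\mapsto\langle6,2\rangle,\quad c_1\mapsto\langle5,1\rangle,\quad b_2\mapsto\langle4,0\rangle,\quad a_3\mapsto7,\quad c_2\mapsto3.$$
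The tokens $A_1$, $A_2$ and $B_1$ have weights $1$, $3$ and $0$, which add up to four. The table shows the four transformations, writing $z_j$ for the fresh variable whose tree is the leaf $j$.

| Step | Token | Weight | Sum it moves to | New products |
|---|---|---|---|---|
| 1 | $A_1$ | $1\to0$ | $b_1=^?d_1+b_2$ | $a_2=^?T\times d_1,\ \ c_1=^?T\times b_2$ |
| 2 | $A_2$ | $3\to2$ | $d_1=^?z_6+z_2$ | $a_3=^?T\times z_6,\ \ c_2=^?T\times z_2$ |
| 3 | $A_2$ | $2\to1$ | $c_1=^?z_5+z_1$ | $z_6=^?T\times z_5,\ \ z_2=^?T\times z_1$ |
| 4 | $A_2$ | $1\to0$ | $b_2=^?z_4+z_0$ | $z_5=^?T\times z_4,\ \ z_1=^?T\times z_0$ |

In the first step, rules (c) and (a) identify the two fresh variables with $d_1$ and $b_2$, so that $A_1$ joins $B_1$.

## 5 Conclusions

The number of sum transformations on $\sigma(n)$ is the total weight of its sums in the solution (1), whatever the order of the rules. The proof also justifies the remark in [3] that the computed unifiers are exponentially large. Since $s(a_{n+2})=b_{n+2}$, the weights (2) show that $\Sigma$ contains a chain of $2^{n+2}-1$ products from $a_{n+2}$ to $b_{n+2}$. Back substitution therefore yields a term of at least that depth, which remains exponentially large even if common subterms are shared.
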